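# The Generalization Bound for Support Estimation, by Counting Perceptron Mistakes

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose you have trained a single-class support vector machine, and you would like to know how often a new point will miss its threshold by more than a given margin. Schölkopf, Platt, Shawe-Taylor, Smola and Williamson answered this with a bound whose proof uses symmetrization, an auxiliary space for the slack variables, and two imported covering number estimates.

We give a self-contained proof of about one page. One pass of the perceptron shows that few labellings of a sequence have a small soft margin cost. By exchangeability, the labelling which marks the test points is unlikely to be among them. The proof is uniform over all hyperplanes, permits atoms in the distribution, and lowers the constant $c=103$ of the original bound to $2$. The printed statement omits a normalization and two conditions which its own proof uses. We restore them, and show by examples that it is false without them.

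**Keywords.** Support Vector Machines, Novelty Detection, Margin Bounds, Perceptron, Exchangeability

## 1 Introduction

The single-class support vector (SV) machine describes an unlabelled sample by a half-space in a feature space. Its statistical justification is Theorem 7 of Schölkopf et al. (2000), which bounds the probability that a new point lies outside a slightly enlarged half-space. Up to logarithms, the bound is the inverse squared margin plus the total slack in units of the margin, divided by the sample size.

The same sum bounds the number of mistakes made by a perceptron. The present paper turns this observation into a proof. Label the $\ell$ training points $+1$, draw $m$ test points, and label them $-1$. If all test points miss the enlarged half-space, then a perceptron makes few mistakes on these labels. Few labellings have this property, because a labelling can be recovered from the positions of the mistakes. But the points are identically distributed, so the test points are equally likely to be any of the $\binom{\ell+m}{m}$ subsets of that size. Comparing the two counts gives the theorem.

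Sec. 2 reviews earlier proofs and identifies the ideas we borrow. Sec. 3 recalls the two algorithms involved, Sec. 4 states the results, and Sec. 5 discusses them. Appendix A contains the counterexamples to the printed statement. Appendix B contains the whole proof.

## 2 Previous Work

To compare methods, write $\hat\gamma$ for the geometric margin, and call a bound *fast* if its capacity term is of order $1/(\hat\gamma^2\ell)$ up to a logarithm.

The original proof gives a fast bound by covering numbers. It combines Vapnik's symmetrization lemma, a permutation argument, a compactness condition on the function class, and an embedding which absorbs the slacks. The covering numbers of the linear class and of the slack class are quoted from other papers. Zhang (2002) derived covering numbers of linear classes from online mistake bounds. This gives another source for the first estimate, while the remaining steps are still needed.

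Rademacher complexity gives shorter proofs (Bartlett and Mendelson, 2002; for novelty detection, Shawe-Taylor and Cristianini, 2004). Those bounds are of order $1/(\hat\gamma\sqrt\ell)$ and do not imply the theorem. Sample compression gives fast bounds very briefly (Graepel et al., 2001; Moran et al., 2018), but for the perceptron's own output rather than for a given hyperplane.

The shortest earlier route we know to a fast bound for all hyperplanes is the PAC-Bayesian one, developed for classification by Langford and Shawe-Taylor (2002) and McAllester (2003). It needs a change of measure inequality, a Gaussian perturbation of the weight vector with a tuned variance, and tail estimates to remove the perturbation again. Grønlund et al. (2020) and Larsen and Schalburg (2025) obtained nearly tight and then tight classification bounds by considerably longer arguments, using random projections and rounding.

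Our proof draws on three known ideas, each of which is proved again below.

1. The perceptron mistake bound is due to Novikoff (1962). For the hinge loss version and its history, see Mohri and Rostamizadeh (2013).
2. Describing a labelling by the mistakes of an online learner is the device of Ben-David et al. (2009). Alon et al. (2021) use it for partial concept classes, which include half-spaces with a margin.
3. One can require that *all* of $m$ test points be errors, and then average over their possible positions. Such moment computations occur in Campi and Garatti (2008). The work closest to ours is that of Hanneke and Kontorovich (2026), who use this step for the hard margin SV classifier without offset. They count the possible test sets by an entropy induction based on the optimality conditions. Their bound has no logarithm in its capacity term, but it does not cover slack or arbitrary hyperplanes.

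Our contribution is to join the three through the soft margin cost of a labelling. One count then handles the weight vector, the offset, the margin and the slacks together. No function class is covered or randomized, and no concentration inequality is used. We have not found this argument in the literature.

## 3 Algorithms

We begin with notation. The training sequence $\mathbf X=(\mathbf x_1,\dots,\mathbf x_\ell)$ is drawn i.i.d. from a distribution $P$ on $\mathcal X$. A feature map $\Phi$ takes $\mathcal X$ into a real inner product space $F$, and $x_i:=\Phi(\mathbf x_i)$. The kernel $(\Phi(\mathbf x)\cdot\Phi(\mathbf y))$ and the functions $(w\cdot\Phi(\mathbf x))$ are assumed measurable. We also assume

$$\|\Phi(\mathbf x)\|\le 1\quad\text{for all }\mathbf x\in\mathcal X, \tag{1}$$

as is the case for the Gaussian kernel. We write $r_+=\max\{r,0\}$, set $\operatorname{sgn}(0)=1$, and use $\log$ for base 2 and $\ln$ for base $e$.

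**The single-class machine.** Given $\nu\in(0,1]$, it returns $w=\sum_i\alpha_ix_i$, where $\boldsymbol\alpha$ solves

$$\min_{\boldsymbol\alpha}\ \tfrac12\Big\|\sum_i\alpha_ix_i\Big\|^2\quad\text{subject to}\quad 0\le\alpha_i\le\frac1{\nu\ell},\quad\sum_i\alpha_i=1. \tag{2}$$

The offset is $\rho=(w\cdot x_i)$ for any $i$ with $0<\alpha_i<1/(\nu\ell)$. Our bounds hold for all $(w,\rho)$ simultaneously, so (2) is used only in the counterexamples.

**The perceptron** (Rosenblatt, 1958). Given points $x_1,\dots,x_n$ and labels $y_1,\dots,y_n\in\{\pm1\}$, put $z_i=(x_i,1)\in F\times\mathbb R$ and $u_0=0$. For $i=1,\dots,n$, let

$$u_i=\begin{cases}u_{i-1}&\text{if }y_i=\operatorname{sgn}(u_{i-1}\cdot z_i),\\ u_{i-1}+y_iz_i&\text{otherwise.}\end{cases} \tag{3}$$

In the second case, $i$ is called a *mistake*. Each point is visited once, and the labels need not be separable.

## 4 Theory

We first state the bound of Schölkopf et al. (Theorem 2), and then the sharper inequality which our argument produces (Theorem 3). Both are proved in Appendix B. Throughout, $0<\delta<1$.

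**Definition 1** *For $w\in F$, $\rho\in\mathbb R$ and $\gamma>0$, let*

$$R_{w,\rho}=\{\mathbf x:(w\cdot\Phi(\mathbf x))\ge\rho\},\qquad p=P\{\mathbf x:\mathbf x\notin R_{w,\rho-\gamma}\},$$

$$\mathcal D=\sum_{i=1}^\ell\big(\rho-(w\cdot x_i)\big)_+,\qquad \tau=\frac{16\|w\|^2}{\gamma^2}+\frac{4\mathcal D}{\gamma}.$$

*If $w\ne0$, let $\hat\gamma=\gamma/\|w\|$ and $\hat{\mathcal D}=\mathcal D/\|w\|$.*

**Theorem 2 (Generalization Error Bound)** *Let $c=103$, $c_1=16c^2$ and $c_2=\ln(2)/(4c^2)$. With probability at least $1-\delta$ over $\mathbf X$, the following holds for all $w\neq0$ and $\rho$, and in particular for the solution of (2). For every $\gamma>0$ with $s:=c_2\hat\gamma^2\ell\ge1.001$,*

$$p\le\frac2\ell\Big(k+\log\frac{\ell^2}{2\delta}\Big), \tag{4}$$

*where*

$$k=\frac{c_1\log(c_2\hat\gamma^2\ell)}{\hat\gamma^2}+\frac{2\hat{\mathcal D}}{\hat\gamma}\log\left(e\left(\frac{(2\ell-1)\hat\gamma}{2\hat{\mathcal D}}+1\right)\right)+2, \tag{5}$$

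*and the middle term is $0$ if $\mathcal D=0$. The same holds with $c=2$ throughout, for $s\ge2\ln2$.*

This is Theorem 7 of Schölkopf et al. (2000). It includes the uniform version, their Theorem 17, on replacing $\gamma$ by $2\gamma$. In three places we have followed their proof rather than their printed statement. Appendix A shows that the statement is false if any one of these changes is dropped.

(i) *The slack is normalized.* The printed formula has $\mathcal D$ where (5) has $\hat{\mathcal D}$. Their proof of Theorem 17 works with $B=\mathcal D/\|w\|$, and the factor $1/\|w\|$ is lost in its last display.

(ii) *The margin is bounded below.* The printed statement allows every $\gamma>0$, although (5) tends to $-\infty$ as $\gamma\to0$. Their covering estimate (their Theorem 16) is applied at scale $\hat\gamma/4$ to $2\ell$ points, which requires $s\ge2\ln2\approx1.39$. Our range contains this one.

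(iii) *The features lie in the unit ball.* This is a hypothesis of their Theorem 17, from which they deduce Theorem 7. Its other hypothesis, that $P$ has no atoms, is not needed here.

The next result has no restriction on the margin. Put

$$\psi(t)=t\ln\big(e(1+2\ell/t)\big)\quad(t>0),\qquad\psi(0)=0. \tag{6}$$

**Theorem 3 (Bound for All Margins)** *With probability at least $1-\delta$ over $\mathbf X$, for all $w\in F$, $\rho\in\mathbb R$ and $\gamma>0$,*

$$p\le\frac1\ell\Big(\psi(\tau)+\ln\frac{\ell^2}{\delta}+2\Big). \tag{7}$$

Theorem 2 follows by comparing (7) with (4) term by term. Schölkopf et al. suspected that their constant $c$ could be divided by more than 50, and the case $c=2$ confirms this.

## 5 Discussion

In the covering number proof, margin and slack are separate sources of capacity, each with its own function class. Here they are the two terms of one soft margin objective, which bounds the number of indices needed to describe a labelling. The only geometry is the estimate (8) below. The only probability is independence, exchangeability and one union bound.

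We have aimed at a short proof rather than the best rate. Like the original, our bound has a logarithm on the slack term, whereas the PAC-Bayesian bounds and their successors have none on their leading empirical term. We also do not reprove the auxiliary results of Schölkopf et al. on general function classes, which this route does not need. In view of Hanneke and Kontorovich (2026), it is natural to ask whether all logarithms in $\ell$ can be removed for the particular solution of (2). We leave this open.

## A Supplementary Material for Sec. 4

The following examples are not used in the proof. In each, $c=103$, $P$ has no atoms, and $(w,\rho)$ is the solution of (2).

**The slack must be normalized.** Let $\eta=10^{-4}$, let $P$ be uniform on $[\eta,2\eta]$, and let $\Phi$ be the identity. Take $\nu=1/2$ and $\ell$ odd. The solution of (2) puts weight $2/\ell$ on the $(\ell-1)/2$ smallest points and $1/\ell$ on the sample median $\mu$. Hence $w\in[\eta,2\eta]$ and $\rho=w\mu$.

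Choose $\gamma=w\eta/4$, so that $\hat\gamma=\eta/4$. As $\ell\to\infty$, we have $s\to\infty$, and $p=P\{\mathbf x<\mu-\eta/4\}\to1/4$ in probability. On the other hand, $\mathcal D\le\ell w\eta\le2\eta^2\ell$, so $2\mathcal D/\hat\gamma\le16\eta\ell$. The middle term of (5) increases with the slack. With $\mathcal D$ in place of $\hat{\mathcal D}$, the right side of (4) would therefore be at most

$$32\eta\log\big(e(1+1/(8\eta))\big)+o(1)<0.04+o(1).$$

The printed inequality thus fails with probability tending to one.

**The value $1.001$ cannot be replaced by $1$.** Let $P$ be uniform on $[0,1)$. Cut this set into $N=\lceil c_2\ell\rceil-1$ equal intervals, and let $\Phi$ map the $j$th interval to the $j$th unit vector of $\mathbb R^N$. Take $\nu=1/(2\ell)$, so that the upper constraints in (2) are inactive. If the sample meets $K$ intervals, then $w$ is the mean of the corresponding $K$ unit vectors. Hence $\rho=\|w\|^2=1/K$ and $\mathcal D=0$.

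Choose $\gamma$ so that $s=1$. Since $K<c_2\ell$, we get $\gamma=(Kc_2\ell)^{-1/2}<\rho$. Therefore $p=1-K/N$, whose expectation $(1-1/N)^\ell$ tends to $e^{-1/c_2}>0$. The right side of (4) tends to $0$. If (4) held with probability $1-\delta$, the expectation of $p$ would be at most $\delta+o(1)$, which is false for $\delta<e^{-1/c_2}$.

**The radius condition cannot be dropped.** In the last example, multiply $\Phi$ by $\ell$ and $\gamma$ by $\ell^2$. Then $p$ is unchanged, $\mathcal D=0$ and $s=\ell^2$. The first term of (5) contributes $8\ln(s)/s\to0$ to (4), so the same contradiction results.

## B Proofs of Sec. 4

The number of perceptron mistakes depends on the order of the points. We bound it by a quantity which does not.

**Definition 4** *The* cost *of a labelling $\mathbf y\in\{\pm1\}^n$ of $\mathbf Z=(\mathbf x_1,\dots,\mathbf x_n)\in\mathcal X^n$ is*

$$V(\mathbf Z,\mathbf y)=2\inf_{v\in F,\ b\in\mathbb R}\Big\{\|v\|^2+b^2+\sum_{i=1}^n\big(1-y_i((v\cdot x_i)+b)\big)_+\Big\}.$$

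*The terms of the sum are called* hinge losses.

**Lemma 5** *For every $\mathbf Z\in\mathcal X^n$ and every integer $t\ge0$, at most $\sum_{j=0}^t\binom nj$ labellings have cost less than $t+1$.*

**Proof** Run the perceptron (3) on a labelling $\mathbf y$, and let $M$ be its set of mistakes. For fixed $\mathbf Z$, the set $M$ determines $\mathbf y$ by induction on $i$. Indeed, $u_{i-1}$ gives the prediction at step $i$, membership of $i$ in $M$ then gives $y_i$, and (3) gives $u_i$.

At a mistake, $y_i(u_{i-1}\cdot z_i)\le0$. Since $\|z_i\|^2\le2$, this gives $\|u_i\|^2\le\|u_{i-1}\|^2+2$, and hence $\|u_n\|^2\le2|M|$. For any $a=(v,b)$ with total hinge loss $H$,

$$|M|-H\le\sum_{i\in M}y_i(a\cdot z_i)=(a\cdot u_n)\le\|a\|^2+\tfrac14\|u_n\|^2\le\|a\|^2+\tfrac12|M|. \tag{8}$$

Thus $|M|\le V(\mathbf Z,\mathbf y)$. The labellings of cost less than $t+1$ therefore correspond to distinct subsets of $\{1,\dots,n\}$ of size at most $t$. ∎

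We need three properties of $\psi$. It is increasing, since $\psi'(t)=\ln(1+2\ell/t)+t/(t+2\ell)$. It satisfies $\psi(t)\ge t$. It is subadditive, since $\psi(t)/t$ decreases.

**Proof (Theorem 3)** For $t\in\{0,\dots,\ell-1\}$, put

$$m_t=\big\lceil\psi(t)+\ln(\ell^2/\delta)\big\rceil+1.$$

Let $J_t$ be the set of samples $\mathbf X$ for which some $(w,\rho,\gamma)$ has $\tau<t+1$ and $p>m_t/\ell$. If $\mathbf X$ lies in no $J_t$, then (7) holds for every triple: for $\tau<\ell$ take $t=\lfloor\tau\rfloor$, and for $\tau\ge\ell$ the right side exceeds $1$. It therefore suffices to prove $P^\ell(J_t)\le\delta/\ell$.

Fix $t$ and write $m=m_t$. We may assume $m<\ell$, since otherwise $J_t$ is empty. Append $m$ independent test points from $P$ to $\mathbf X$, obtaining a sequence $\mathbf Z$ of length $n=\ell+m\le2\ell$. Let $\mathbf y^*$ label the training points $+1$ and the test points $-1$. We estimate

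$$q:=P^n\{\mathbf Z:V(\mathbf Z,\mathbf y^*)<t+1\}$$

from both sides.

*Lower bound.* Fix $\mathbf X\in J_t$ and a triple $(w,\rho,\gamma)$ witnessing this. With probability $p^m\ge(m/\ell)^m$, all test points lie outside $R_{w,\rho-\gamma}$. Suppose they do, and take $v=2w/\gamma$ and $b=1-2\rho/\gamma$, so that

$$g(x):=(v\cdot x)+b=1+\frac2\gamma\big((w\cdot x)-\rho\big).$$

At the test points $g<-1$, so their hinge losses vanish. The hinge losses of the training points sum to $2\mathcal D/\gamma\le\tau<\ell$, so $g>0$ at some training point. Thus $g$ takes both signs on the unit ball, which forces $|b|\le\|v\|$. Consequently

$$V(\mathbf Z,\mathbf y^*)\le4\|v\|^2+4\mathcal D/\gamma=\tau<t+1.$$

Integrating over $\mathbf X$ gives¹

$$q\ge(m/\ell)^m\,P^\ell(J_t). \tag{9}$$

*Upper bound.* The cost is unchanged when points and labels are permuted together, and the points are i.i.d. Hence each of the $\binom nm$ labellings with exactly $m$ negative labels has cost less than $t+1$ with the same probability $q$. Summing over them and using Lemma 5,

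$$\binom nm\,q\le\sum_{j=0}^t\binom nj\le e^{\psi(t)}. \tag{10}$$

The last step is trivial for $t=0$. For $t\ge1$, the sum is at most $(n/t)^t(1+t/n)^n\le(2e\ell/t)^t\le e^{\psi(t)}$.

*Comparison.* We have $\binom nm\ge\ell^m/m!$. Also $m!\le m^{m+1}e^{1-m}$, because $\ln((m-1)!)\le\int_1^m\ln r\,dr$. So (9), (10) and the choice of $m$ give

$$P^\ell(J_t)\le e^{\psi(t)}\frac{m!}{m^m}\le m\,e^{\psi(t)+1-m}\le\frac{m\delta}{\ell^2}\le\frac\delta\ell.\qquad∎$$

¹ No measurable choice of witnesses is needed. The cost is measurable, since its infimum may be taken over rational $b$ and rational combinations $v$ of the $x_i$. We have shown that $J_t$ lies in the measurable set of those $\mathbf X$ given which $V(\mathbf Z,\mathbf y^*)<t+1$ has probability at least $(m/\ell)^m$. The estimates apply to that set.

**Proof (Theorem 2)** By (7) and subadditivity,

$$\ell p\le\psi(16/\hat\gamma^2)+\psi(4\hat{\mathcal D}/\hat\gamma)+\big(\ln(\ell^2/\delta)+2\big).$$

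We compare these three terms with those of $2k+2\log(\ell^2/(2\delta))$.

The third is at most $2\log(\ell^2/\delta)+2=4+2\log(\ell^2/(2\delta))$.

The second vanishes if $\mathcal D=0$, and otherwise equals

$$\frac{4\hat{\mathcal D}}{\hat\gamma}\ln\left(e\left(\frac{\ell\hat\gamma}{2\hat{\mathcal D}}+1\right)\right).$$

This is at most twice the middle term of (5), since $\ell\le2\ell-1$ and $\ln r\le\log r$ for $r\ge1$.

For the first, note that $\hat\gamma^2\ell/8=c^2s/(2\ln2)\le c^2s$ and $s\ge1$. Hence

$$\psi(16/\hat\gamma^2)=\frac{16}{\hat\gamma^2}\ln\big(e(1+\hat\gamma^2\ell/8)\big)\le\frac{16}{\hat\gamma^2}\big(1+\ln(1+c^2)+\log s\big).$$

This is at most $2c_1\log(s)/\hat\gamma^2=32c^2\log(s)/\hat\gamma^2$ whenever

$$1+\ln(1+c^2)\le(2c^2-1)\log s.$$

For $c=103$ and $s\ge1.001$, the left side is below $11$ and the right side exceeds $30$. For $c=2$ and $s\ge2\ln2$, the left side is below $2.7$ and the right side exceeds $3.2$. ∎
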